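# Graph Matching: The Sharp Threshold of the Indefinite Relaxation and the Failure of Convex Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyzinski, Fishkind, Fiori, Vogelstein, Priebe and Sapiro compared two relaxations of graph matching on correlated Bernoulli graphs. They showed that the indefinite relaxation is exact when the correlation exceeds a constant, and that the true permutation does not solve the convex relaxation. We replace their constant by the sharp threshold, which has order $\sqrt{(\log n)/n}$. For Erdős–Rényi graphs, sparse or dense, the indefinite relaxation attains the information-theoretic limit. The key step is a deterministic theorem: a permutation that beats all others by a suitable margin also beats every doubly stochastic matrix. We also show that the convex optimum is asymptotically orthogonal to every permutation matrix, and that projecting it can fail at every fixed correlation below one.

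## 1 Introduction

Let $A$ and $B$ be the adjacency matrices of two graphs on $[n]=\{1,\dots,n\}$. Write $\varPi$ for the set of permutation matrices and $\mathcal D$ for its convex hull, the doubly stochastic matrices. Graph matching asks for a $P\in\varPi$ that minimizes $\|AP-PB\|_F^2$, or equivalently $-\langle AP,PB\rangle$. The two objectives are no longer equivalent on $\mathcal D$. Minimizing the first over $\mathcal D$ is the *convex relaxation*, and minimizing the second is the *indefinite relaxation*.

Lyzinski et al. [1] considered graphs with correlation $\rho$ and edge probabilities in $[\alpha,1-\alpha]$. They proved that the true permutation is the unique solution of the indefinite relaxation if $(1-\alpha)(1-\rho)<1/2$, and that it is not a solution of the convex relaxation if $\rho<1$. This leaves open how much correlation the indefinite relaxation needs. It also leaves open, as [1] points out, whether projection onto $\varPi$ repairs the convex solution. We address both questions.

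### 1.1 The random graph model

Let $\Lambda\in[0,1]^{n\times n}$ be symmetric with zero diagonal, and let $\rho\in[0,1]$. In the *$\rho$-correlated Bernoulli$(\Lambda)$* model, the vectors $(A_e,B_e)$ are independent over the pairs $e=\{i,j\}$. Both coordinates are Bernoulli$(\Lambda_e)$, and their correlation is $\rho$. Put
$$v_e=\Lambda_e(1-\Lambda_e),\qquad s_i=\sum_{j\ne i}v_{ij},\qquad \bar A=A-\Lambda,\qquad \bar B=B-\Lambda .$$
The probabilities $p_{ab}=\mathbb P(A_e=a,B_e=b)$ satisfy
$$p_{01}=p_{10}=(1-\rho)v_e,\qquad p_{00}p_{11}=p_{01}^2+\rho v_e.\tag{1}$$

We observe $A'=P^*AP^{*T}$ and $B$, where $P^*\in\varPi$. The indefinite relaxation is *exact* if
$$\arg\min_{D\in\mathcal D}-\langle A'D,DB\rangle=\{P^*\}.$$
In that case $P^*$ is also the unique solution of graph matching. We write $D^*$ for any minimizer of $\|A'D-DB\|_F$ over $\mathcal D$, and $P_c$ for any permutation matrix nearest to $D^*$.

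An event holds *with high probability* (whp) if its probability tends to one. It holds *almost always* if, almost surely, it fails for only finitely many $n$. Parameters may depend on $n$ unless they are called fixed.

### 1.2 The main result

**Theorem 1.** *Fix $\alpha\in(0,1/2)$ and $\epsilon\in(0,1)$. Call $\Lambda$ admissible if $\Lambda_{ij}\in[\alpha,1-\alpha]$ for all $i\neq j$, and set*
$$\rho_\alpha=\frac{1+4\alpha(1-\alpha)}{2\sqrt{\alpha(1-\alpha)}}\sqrt{\frac{\log n}{n}}.$$

*a) If $\rho\ge(1+\epsilon)\rho_\alpha$, then for every admissible $\Lambda$ the indefinite relaxation is exact whp. If $\rho\le(1-\epsilon)\rho_\alpha$, then there is an admissible two-block $\Lambda$ for which, whp, $P^*$ does not even solve graph matching.*

*b) For every admissible $\Lambda$ and fixed $\rho<1$, almost always $\|D^*\|_F^2\le\epsilon n$. Hence $\|D^*-P\|_F^2=(1+o(1))n$ uniformly over $P\in\varPi$.*

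*c) There are a constant $c>0$ and admissible matrices $\Lambda$, defined for infinitely many $n$, with the following property. For every fixed $\rho<1$, almost always $P_c$ and $P^*$ differ in at least $cn/\log^{13}n$ rows.*

For example, at $\alpha=0.1$ the condition of [1] is $\rho>4/9$, whereas $\rho_\alpha\approx2.27\sqrt{(\log n)/n}$.

Part a rests on a statement about arbitrary graphs. Put $f(D)=\langle AD,DB\rangle$ and $\delta(D)=n-\operatorname{tr}D$. Let $\Delta$ be the maximum degree of $A$, and let $h_L$ be the largest average degree of a subgraph of $A$ with at most $L$ vertices. Define
$$\kappa=\inf_{L\in\{2,3,\dots\}}\left(\Delta/L+h_L\right).$$
Since $h_L\le L-1$, we have $\kappa\le2\sqrt\Delta$.

**Theorem 2.** *Let $A,B$ be any two graphs. If $f(I)-f(P)\ge\eta\,\delta(P)$ for all $P\in\varPi$, then*
$$f(I)-f(D)\ge(\eta-16\kappa)\,\delta(D)\qquad\text{for all }D\in\mathcal D.$$

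The threshold in Theorem 1 is a worst case over $\Lambda$. Theorem 2 also shows that, for each individual $\Lambda$, relaxing costs only $O(n^{-1/2})$ in correlation.

**Corollary 3.** *Let $\Lambda$ be admissible and let $\tilde\rho=\rho+800/(\alpha\sqrt n)\le1$. Then*
$$\mathbb P_{\tilde\rho}(\text{the indefinite relaxation is exact})\ \ge\ \mathbb P_\rho(P^*\text{ solves graph matching})-e^{-\sqrt n}.$$

We prove the positive half of part a in a form that includes sparse graphs. Let $0<v_-\le v_+$, and define
$$w(v,x)=\rho vx-(1-\rho)^2v^2\frac{x^2}{1-x},\qquad \Psi=\sup_{0<x<1}\min\{w(v_-,x),\,w(v_+,x)\}.$$

**Theorem 4.** *a) Suppose that $v_-\le v_e\le v_+$ for all $e$, and that $v_+$ and $\max_e\Lambda_e$ are $O(v_-)$. If $n\Psi\ge(1+\epsilon)\log n$ for a fixed $\epsilon>0$, then the indefinite relaxation is exact whp.*

*b) Suppose only that $v_e\le v_+$ for all $e$. If $\rho^2\min_is_i\ge12(\rho+2v_+)\log n$, then the indefinite relaxation is almost always exact.*

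Part b gives the "almost always" conclusion of [1] for every fixed $\rho>0$, and it allows logarithmic degrees.

### 1.3 Relaxed versus unrelaxed matching

For Erdős–Rényi graphs we may take $v_-=v_+$. Optimizing over $x$ with (1) gives $\Psi=(\sqrt{p_{00}p_{11}}-p_{01})^2$. Building on Cullina and Kiyavash [2], Wu, Xu and Yu [3, Theorem 4] proved that unrelaxed graph matching recovers a uniformly random $P^*$ whp if $n\Psi\ge(1+\epsilon)\log n$. They also proved that every estimator fails whp if $n\Psi\le(1-\epsilon)\log n$. By Theorem 4, the indefinite relaxation is therefore information-theoretically optimal whenever the edge density is bounded away from one.

Ganassali [4] found the Gaussian threshold, and Lyzinski and Sussman [5] gave sufficient conditions for heterogeneous graphs. These results also concern optimization over $\varPi$. For the global optimum over $\mathcal D$, the best earlier guarantee we know is that of [1]. Its extension to varying parameters allows $\rho\to0$ only if all edge probabilities tend to $1/2$.

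For the convex relaxation of Gaussian matrices, Varma, Waldspurger and Massoulié [6] and Massoulié et al. [7] showed that $\|D^*-P^*\|_F^2$ passes from $o(n)$ to $\Omega(n)$ at noise $n^{-1/2+o(1)}$. Theorem 1b treats fixed noise, covers every admissible $\Lambda$, and identifies the limiting distance. A large distance does not by itself make the projection fail, as [7] emphasizes. We know of no earlier proof that it can fail in the model of [1] at fixed positive correlation.

## 2 Proof of Theorem 2

Substituting $P^*D$ for $D$, we take $P^*=I$ from now on.

The plan is to write $D$ as an average of $2^k$ permutations and to merge them in pairs. A merge cuts the long alternating cycles and then chooses one side of each cycle at random. This method of rounding is due to Arora, Frieze and Kaplan [8]. Here the cutting length grows with $k$, and every error is charged to $\delta(D)$. The resulting bound stays useful arbitrarily close to $I$, which is what exactness requires.

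**Proof of Theorem 2:** Suppose that $D,D'\in\mathcal D$ and that the positive entries of $D'-D$ sum to at most $\beta$. We have $f(D')-f(D)=\langle D'-D,A(D+D')B\rangle$, and the entries of $A(D+D')B$ lie in $[0,2\Delta]$. Thus
$$|f(D')-f(D)|\le2\Delta\beta,\qquad|\delta(D')-\delta(D)|\le\beta.\tag{2}$$
Let $\mathcal D_k$ be the set of averages of $2^k$ permutation matrices, with repetition allowed. Let $\eta_k$ be the minimum of $(f(I)-f(D))/\delta(D)$ over $\mathcal D_k\setminus\{I\}$. Then $\eta_0\ge\eta$, and $|\eta_k|\le2\Delta$ by (2). We claim that for every integer $\ell\ge2$,
$$\eta_{k+1}\ge\eta_k-8\Delta/\ell-h_\ell/2^k.\tag{3}$$

Put $N=2^k$ and $D=\frac1{2N}\sum_{a=1}^N(P_a+Q_a)$. Let $p_a,q_a$ be the corresponding maps from rows to columns, and let $m_a$ be the number of rows where they differ. Since $m_a\le\delta(P_a)+\delta(Q_a)$, we have $\sum_am_a\le2N\delta(D)$.

Cut each cycle of $p_a^{-1}q_a$ of length $j>\ell$ into $\lceil j/\ell\rceil\le2j/\ell$ arcs of at most $\ell$ points. Close each arc into a cycle. This changes $Q_a$ in at most $2m_a/\ell$ rows and produces a permutation matrix $Q_a'$. The matrix $D'=\frac1{2N}\sum_a(P_a+Q'_a)$ satisfies (2) with $\beta=2\delta(D)/\ell$.

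For each nontrivial cycle $C$ of $p_a^{-1}q_a'$, let $X_{a,C}$ equal $Q_a'-P_a$ on the rows in $C$ and vanish elsewhere. Adding any subfamily of these matrices to $P_a$ gives a permutation matrix. Hence, for independent uniform signs $\xi_{a,C}$,
$$D''=D'+\frac1{2N}\sum_{a,C}\xi_{a,C}X_{a,C}\in\mathcal D_k,\qquad\mathbb E\,\delta(D'')=\delta(D').$$
Moreover,
$$f(X_{a,C})=\sum_{i,j\in C}A_{ij}\big(B_{q'_ai,q'_aj}+B_{p_ai,p_aj}-B_{p_ai,q'_aj}-B_{q'_ai,p_aj}\big)\ge-2|C|h_\ell .$$
The cross terms in $f(D'')$ have mean zero, so $\mathbb Ef(D'')\ge f(D')-h_\ell\delta(D)/N$. Together with (2), this gives
$$f(I)-f(D)\ge\eta_k\delta(D')-2\Delta\beta-\frac{h_\ell\delta(D)}N\ge\eta_k\delta(D)-4\Delta\beta-\frac{h_\ell\delta(D)}N,$$
which proves (3).

Fix $L\ge2$. Averaging over $L$-element subsets shows that $h_\ell\le\frac{\ell-1}{L-1}h_L\le\frac{2\ell}Lh_L$ for $\ell\ge L$. Apply (3) with $\ell=2^{1+\lfloor k/2\rfloor}L$ and sum over $k\geq0$. We obtain $\inf_k\eta_k\ge\eta-16\Delta/L-12h_L$. By the Birkhoff–von Neumann theorem, $\bigcup_k\mathcal D_k$ is dense in $\mathcal D$, and the result follows. ∎

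For a permutation $\sigma$ of the pairs, put $Y_\sigma=\sum_eA_e(B_e-B_{\sigma e})$. A vertex permutation $\pi$ with matrix $P$ acts on pairs, and $f(I)-f(P)=2Y_\pi$. If $\pi$ moves $m$ vertices, then it moves at least
$$m(n-m)+\binom m2-\frac m2=m\Big(n-1-\frac m2\Big)\ge\frac{m(n-2)}2\tag{4}$$
pairs. At most $n^m$ permutations move $m$ or fewer vertices.

**Proof of Corollary 3:** Independently for each $e$, set $\tilde A_e=B_e$ with probability $(\tilde\rho-\rho)/(1-\rho)$, and otherwise set $\tilde A_e=A_e$. The graphs $\tilde A,B$ are $\tilde\rho$-correlated, and
$$\tilde Y_\pi-Y_\pi=\#\{e:\ \tilde A_e\ne A_e,\ B_e\ne B_{\pi e}\}\ge0.\tag{5}$$
By (1), each moved pair is counted with probability $(\tilde\rho-\rho)v_e\ge400/\sqrt n$.

We can choose at least a third of the moved pairs so that the sets $\{e,\pi e\}$ are disjoint. Their contributions are independent. By (4), and since $\tilde\rho\le1$ forces $n\ge4$, their total mean exceeds $33m\sqrt n$. Chernoff's inequality gives $2(\tilde Y_\pi-Y_\pi)\ge33m\sqrt n$ for all $\pi$, except with probability at most $\sum_{m\ge2}n^me^{-4m\sqrt n}\le e^{-\sqrt n}$.

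If also every $Y_\pi\ge0$, then Theorem 2 applies to $\tilde A,B$ with $\eta=33\sqrt n>16\kappa$. ∎

## 3 Proof of Theorem 4

We first bound the exponential moments of $Y_\sigma$ (Lemma 5). We then show that $I$ beats every permutation by a margin (Lemma 6), and that $\kappa$ is of smaller order than this margin (Lemma 7). For homogeneous graphs, the reduction to cycles of length two appears in [2], [3]. The separate treatment of permutations that move many vertices follows [3].

**Lemma 5.** *Let $t>0$, and let $\chi_e$ be a symmetric function of $(A_e,B_e)$. Let a superscript $\circ$ denote an independent copy, and put*
$$z_e=\mathbb E\exp\{-t(A_e-A^\circ_e)(B_e-B^\circ_e)+\chi_e+\chi^\circ_e\}.$$
*For every permutation $\sigma$ of the pairs,*
$$\mathbb E\exp\Big\{-tY_\sigma+\sum_{\sigma e\ne e}\chi_e\Big\}\le\prod_{\sigma e\ne e}z_e^{1/2}.$$

**Proof of Lemma 5:** The expectation factors over the cycles of $\sigma$. For $a,b\in\{0,1\}$, put $K(a,b)=e^{tab}$ and $M_e(a,b)=p_{ab}\,e^{-tab+\chi_e(a,b)}$. Both matrices are symmetric, and $K$ is positive definite. A cycle $e_1,\dots,e_j$ with $j\ge2$ contributes
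$$\operatorname{tr}(M_{e_1}K\cdots M_{e_j}K)\le\prod_{i=1}^j\|K^{1/2}M_{e_i}K^{1/2}\|_F .$$
Finally, $\|K^{1/2}M_eK^{1/2}\|_F^2=\operatorname{tr}(M_eKM_eK)=z_e$. ∎

Take $\chi_e=0$ and $e^{-t}=1-x$. By (1),
$$z_e=1-2p_{00}p_{11}x+2p_{01}^2\frac x{1-x}=1-2w(v_e,x).$$
Therefore
$$\mathbb Ee^{-tY_\sigma}\le\exp\Big\{-\sum_{\sigma e\ne e}w(v_e,x)\Big\},\qquad t=-\log(1-x).\tag{6}$$

For the next two lemmas, assume the hypotheses of part a and write $\tau=(\log n)/n$. Fix $\gamma\in(0,1/4)$ with $5\gamma<\epsilon$. Let $x_0$ be the smallest solution of $\min_\pm w(v_\pm,x_0)=(1+5\gamma)\tau$. Since
$$w(v,x_0/2)\ge\tfrac14w(v,x_0)+\tfrac14\rho vx_0,$$
minimality gives $\rho v_-x_0=O(\tau)$. Also, $w(v_+,x_0)\ge0$ gives $(1-\rho)^2v_+^2x_0^2\le\rho v_+x_0$.

Set $x=x_0(1+4\gamma)/(1+5\gamma)$, which is bounded away from one. The function $w$ is concave in each variable and vanishes at $x=0$. Hence
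$$w(v_e,x)\ge(1+4\gamma)\tau\ \text{ for all }e,\qquad\rho v_+x=O(\tau),\qquad v_+x=O(\sqrt\tau).\tag{7}$$

**Lemma 6.** *There is a constant $c>0$ such that, whp, $f(I)-f(P)\ge c\,x^{-1}\delta(P)\log n$ for all $P\in\varPi$.*

**Proof of Lemma 6:** Let $\pi$ move $m$ vertices. If $m\le\gamma n$, then by (4) it moves at least $(1-\gamma)mn$ pairs. So (6), (7) and Markov's inequality give
$$\mathbb P(tY_\pi\le\gamma m\log n)\le n^{\gamma m-(1-\gamma)(1+4\gamma)m}\le n^{-(1+\gamma)m}.$$
As $t=O(x)$, a union bound settles these permutations.

For $m>\gamma n$, apply Lemma 5 with $2x$ in place of $t$ and with $\chi_e=2x(\bar A_e\bar B_e-\rho v_e)$. Dropping the index $e$, we have
$$z=e^{-4x\rho v}\,\mathbb E[F(A,B^\circ)F(B,A^\circ)],\qquad F(a,b)=e^{2x(a-\Lambda)(b-\Lambda)}.$$
Let $\mu$ be the Bernoulli$(\Lambda)$ law, and let $\nu$ be the signed measure with masses $1$ at $1$ and $-1$ at $0$. The law of $(A,B)$ is $\mu\otimes\mu+\rho v\,\nu\otimes\nu$. So the last expectation equals
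$$\big((\mu\otimes\mu)F\big)^2+2\rho v\big((\mu\otimes\nu)F\big)^2+\rho^2v^2\big((\nu\otimes\nu)F\big)^2.$$
Expand $F$ in a power series, and put $\phi=e^{2x}-1-2x$. We have $\mathbb E\bar A=0$, and $|\mathbb E\bar A^j|\le v$ for $j\ge2$. The three integrals are therefore bounded in absolute value by $1+v^2\phi$, $v\phi$ and $e^{2x}-1$.

By (7), the expectation is at most $1+2v^2\phi+O(\tau^2)$. Replacing $v^2$ by $(1-\rho)^2v^2$ costs $O(\rho v^2x^2)=O(\tau^{3/2})$. Comparing coefficients shows that $\phi\le2x^2/(1-x)$. Thus, uniformly in $e$,
$$z_e^{1/2}\le\exp\{-2w(v_e,x)+o(\tau)\}.$$

Put $X_\pi=\sum_{\pi e\ne e}\chi_e$. By (4), (7) and Lemma 5, $\mathbb Ee^{-2xY_\pi+X_\pi}\le n^{-(1+3\gamma)m}$ for large $n$. A union bound shows that whp
$$2xY_\pi\ge X_\pi+\gamma m\log n\qquad\text{for all }\pi.\tag{8}$$

It remains to bound $X_\pi$. The $\chi_e$ are independent, centered and uniformly bounded. Their variances sum to at most $4x^2\sum_e(v_e^2+\rho v_e)=O(n\log n)$. For $S\subseteq[n]$, consider the sum of $\chi_e$ over the pairs that meet $S$. By Bernstein's inequality, its absolute value exceeds $n\log^{3/4}n$ with probability $\exp\{-\Omega(n\sqrt{\log n})\}$. So whp this happens for none of the $2^n$ sets.

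If $S$ is the set of vertices moved by $\pi$, this sum differs from $X_\pi$ in at most $n/2$ terms. Hence $\max_\pi|X_\pi|=o(n\log n)$ whp, and (8) settles all $m>\gamma n$. ∎

**Lemma 7.** *Whp, $\kappa=o(x^{-1}\log n)$.*

**Proof of Lemma 7:** Put $p=\max_e\Lambda_e$ and $L=\lceil\sqrt n\rceil$. By (7), $Lpx=O(\sqrt{\log n})$. Chernoff's inequality gives $\Delta=O(np+\log n)$ whp, so $x\Delta/L=O(\sqrt{\log n})$.

Let $u=\log n/(x\sqrt{\log\log n})$. A given set of $j\le L$ vertices spans at least $uj$ edges with probability at most
$$(eLp/u)^{uj}\le(\log n)^{-uj/3}\le n^{-2j}$$
for large $n$. A union bound gives $h_L\le2u$ whp. ∎

**Proof of Theorem 4, part a:** By Lemmas 6 and 7, whp the hypothesis of Theorem 2 holds with some $\eta>16\kappa$. Since $\delta(D)>0$ for $D\ne I$, the relaxation is exact. ∎

**Proof of Theorem 4, part b:** As in [1], we compare $I$ with pairs of permutations. By bilinearity and the Birkhoff–von Neumann theorem, it suffices to show that
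$$Y_{\pi,\omega}=\sum_{i,j}A_{ij}(B_{ij}-B_{\pi i,\omega j})>0$$
whenever $\pi,\omega$ are not both the identity. Now take $x=\rho/(\rho+2v_+)$. Then $w(v_e,x)\ge\rho v_ex/2\geq0$, so $\sum_jw(v_{ij},x)\ge6\log n$ for each $i$.

Adjoin the singletons $\{i,i\}$ to the pairs, with $A_{ii}=B_{ii}=v_{ii}=0$. Inequality (6) remains valid. Draw an arc from $\{i,j\}$ to $\{\pi i,\omega j\}$ for each ordered $(i,j)$, and add a loop at each singleton. All in-degrees and out-degrees equal two. By König's theorem the arcs split into two permutations $\sigma_1,\sigma_2$, and $Y_{\pi,\omega}=Y_{\sigma_1}+Y_{\sigma_2}$.

By symmetry, suppose that $\pi$ moves $m\geq2$ vertices and $\omega$ moves at most $m$. If $\pi i\ne i$, the arc of $(i,j)$ can be a loop only for $j=\pi i$. The Cauchy–Schwarz inequality and (6) give
$$\mathbb P(Y_{\pi,\omega}\le0)\le\mathbb Ee^{-tY_{\pi,\omega}/2}\le e^{-m(6\log n-1)/2}.$$
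There are at most $n^{2m}$ choices of $(\pi,\omega)$ for each $m$. The total failure probability is $O(n^{-2})$, and the Borel–Cantelli lemma applies. ∎

## 4 Proof of Theorem 1, part a

Put $v_-=\alpha(1-\alpha)$ and $v_+=1/4$, so that
$$\rho_\alpha^2=\frac{(v_-+v_+)^2}{v_-v_+}\cdot\frac{\log n}n .$$
At $\rho=(1+\epsilon)\rho_\alpha$ and $x=\rho/(v_-+v_+)$, both $w(v_-,x)$ and $w(v_+,x)$ equal $((1+\epsilon)^2+o(1))(\log n)/n$. Since $w$ increases with $\rho$, Theorem 4a gives the first assertion.

For the second assertion we find an improving transposition by the second moment method, as in [3], [4]. By the coupling (5), we may assume that $\rho=(1-\epsilon)\rho_\alpha$. Write $a=(1-\epsilon)^2$.

Let $\Lambda_{ij}=\alpha$ within a block of $\lfloor nv_+/(v_-+v_+)\rfloor$ vertices, and let $\Lambda_{ij}=1/2$ for all other pairs. Fix a subset $S$ of that block with $|S|=\lfloor n/\log^2n\rfloor$. The transposition $\pi$ of $i,j\in S$ has
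$$Y_\pi=\sum_{l\ne i,j}(A_{il}-A_{jl})(B_{il}-B_{jl}).$$
The $l$th term has mean $2\rho v_{il}$ and variance $4v_{il}^2+O(\rho)$. By Hoeffding's inequality, whp the terms with $l\in S$ sum to less than $\sqrt n$ for all $i,j\in S$.

Let $T_{ij}$ be the sum over $l\notin S$. It suffices to find a pair with $T_{ij}\le-\sqrt n$. We have
$$\mathbb ET_{ij}\sim\frac{4\rho nv_-v_+}{v_-+v_+},\qquad\operatorname{Var}T_{ij}\sim4nv_-v_+,\qquad\frac{(\mathbb ET_{ij})^2}{\operatorname{Var}T_{ij}}\sim4a\log n.$$
Disjoint pairs give independent variables. For distinct $i,j,j'\in S$,
$$\operatorname{Cov}(T_{ij},T_{ij'})=\sum_{l\notin S}\operatorname{Var}(\bar A_{il}\bar B_{il})\sim nv_-v_+.$$

We use Cramér's moderate deviation theorem [9, Chapter VIII]. It states that a sum of at most $n$ independent, uniformly bounded variables with variance $\Theta(n)$ falls $y$ standard deviations below its mean with probability $e^{-(1+o(1))y^2/2}$, provided $y\to\infty$ and $y=o(\sqrt n)$. Thus
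$$\mathbb P(T_{ij}\le-\sqrt n)=n^{-2a+o(1)},\qquad\mathbb P(T_{ij}+T_{ij'}\le-2\sqrt n)=n^{-16a/5+o(1)}.$$
The number of pairs with $T_{ij}\le-\sqrt n$ has mean $n^{2-2a+o(1)}$. Its variance is at most $n^{2-2a+o(1)}+n^{3-16a/5+o(1)}$. Since $a<1$, this is negligible compared with the squared mean. By Chebyshev's inequality, such a pair exists whp. ∎

## 5 Proof of Theorem 1, part b

We show that $D^*$ nearly minimizes the expected objective (Lemma 8), which penalizes $\|D\|_F^2$. We then construct a matrix whose expected objective is small (Lemma 9). Fan, Mao, Wu and Xu [10] used the expected objective as a heuristic in the Gaussian model.

Write $[X,X']=XX'-X'X$. For deterministic $D$, put
$$G(D)=\mathbb E\|AD-DB\|_F^2=\|[\Lambda,D]\|_F^2+\mathcal N(D),$$
where
$$\mathcal N(X)=\mathbb E\|\bar AX-X\bar B\|_F^2=\sum_{i,j}(s_i+s_j)X_{ij}^2-2\rho\sum_{i\ne j}v_{ij}(X_{ii}X_{jj}+X_{ij}X_{ji}).\tag{9}$$
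The subtracted term equals $2\rho\,\mathbb E\langle\bar AX,X\bar A\rangle$. Its absolute value is at most $\rho\,\mathbb E(\|\bar AX\|_F^2+\|X\bar A\|_F^2)$, which is $\rho$ times the first sum. For admissible $\Lambda$, it follows that
$$(1-\rho)\alpha(n-1)\|X\|_F^2\le\mathcal N(X)\le n\|X\|_F^2.\tag{10}$$

**Lemma 8.** *Almost always, $G(D^*)\le\min_{\mathcal D}G+2n^{7/4}$.*

**Proof of Lemma 8:** Fix $P,Q\in\varPi$. Changing one $(A_e,B_e)$ changes $\langle AP-PB,AQ-QB\rangle$ by at most $8$. By McDiarmid's inequality, this inner product deviates from its mean by more than $n^{7/4}$ with probability at most $2e^{-n^{3/2}/16}$. The bound remains summable after multiplication by $n!^2$. By bilinearity, almost always $\big|\|AD-DB\|_F^2-G(D)\big|\le n^{7/4}$ for all $D\in\mathcal D$. ∎

**Lemma 9.** *For each integer $R\geq1$ there is a constant $q(R)$ such that every $\Lambda$ admits a $D\in\mathcal D$ with $\|D\|_F^2\le q(R)$ and $\|[\Lambda,D]\|_F^2\le4n^2/R^2$.*

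**Proof of Lemma 9:** We use the energy increment argument familiar from regularity lemmas. Starting from the trivial partition of $[n]$, we build successively finer partitions. Let $D_j\in\mathcal D$ be the orthogonal projection that averages over the parts of the $j$th partition. The number of parts is $q_j=\|D_j\|_F^2$.

To obtain the next partition, round the entries of $\Lambda D_j$ down to multiples of $1/R$, and split each part according to the rounded rows. Then $q_{j+1}\le q_j(R+1)^{q_j}$ and $\|(I-D_{j+1})\Lambda D_j\|_F\le n/R$.

The projections $D_{j+1}-D_j$ are mutually orthogonal. Hence some $j<R^2$ has $\|(D_{j+1}-D_j)\Lambda\|_F\le n/R$. For this $j$,
$$\|[\Lambda,D_j]\|_F^2=2\|(I-D_j)\Lambda D_j\|_F^2\le4n^2/R^2.\qquad∎$$

**Proof of Theorem 1, part b:** By (10) and Lemmas 8 and 9, almost always
$$(1-\rho)\alpha(n-1)\|D^*\|_F^2\le4n^2/R^2+nq(R)+2n^{7/4}.$$
Taking $R$ to be a large constant proves the first assertion. The second follows from $\langle D^*,P\rangle\le\sqrt n\|D^*\|_F$. ∎

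## 6 Proof of Theorem 1, part c

The nonnegativity constraints can give the convex optimum a negative direction. If the expected neighborhoods of two vertices differ along that direction, the optimum prefers to exchange them. We first produce this effect in a problem of size six (Lemma 10). We then embed many copies of that problem in $\Lambda$, and show that $D^*$ solves them on average (Lemma 11).

Put $u=\frac12\mathbf 1\in\mathbb R^4$. For small constants $\zeta,\lambda>0$, define
$$y=\tfrac1{\sqrt2}(1,\zeta,-\zeta,-1)^T,\qquad g=(\zeta,-1,1,-\zeta)^T,\qquad C=(u+g,\ u-g)\in\mathbb R^{4\times2},$$
$$Z=\begin{pmatrix}yu^T+uy^T&\lambda C\\\lambda C^T&0\end{pmatrix},\qquad\bar s=\tfrac14-\lambda^2(1+\|g\|^2).$$
The vectors $u,y,g$ are orthogonal.

Call a block diagonal matrix $M=M_1\oplus M_2$ *feasible* if $M_1$ is $4\times4$ and doubly stochastic, and $M_2$ is $2\times2$ and nonnegative with row and column sums at most one. Let $M^*$ be the unique feasible minimizer of the strictly convex function
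$$\Phi(M)=\|[Z,M]\|_F^2+\tfrac12\|M_1\|_F^2+2\bar s\|M_2\|_F^2.$$

**Lemma 10.** *Let $z=(1,-1)^T$. There is a $\zeta\in(0,1)$ such that $z^TM_2^*z<0$ for all sufficiently small $\lambda>0$.*

**Proof of Lemma 10:** At $\lambda=0$, the objective for $M_1$ is
$$\|y-M_1y\|^2+\|y-M_1^Ty\|^2+\tfrac12\|M_1\|_F^2.$$
Let $M^0$ be its minimizer, which depends continuously on $\zeta$. The gradient there is
$$\nabla=M^0-2(y-M^0y)y^T-2y(y-M^{0T}y)^T.$$
For $\zeta=0$, we have
$$M^0=\frac16\begin{pmatrix}4&1&1&0\\1&2&2&1\\1&2&2&1\\0&1&1&4\end{pmatrix}.$$
Indeed, at this matrix $\nabla=b\mathbf 1^T+\mathbf 1b^T+\frac23(E_{14}+E_{41})$, where $b=\frac16(0,1,1,0)^T$ and the $E_{ij}$ are matrix units. This verifies the Karush–Kuhn–Tucker conditions.

For small $\zeta>0$, only the entries $(1,4)$ and $(4,1)$ of $M^0$ can vanish. The same conditions give $\nabla=b\mathbf 1^T+\mathbf 1b'^T+\nu E_{14}+\nu'E_{41}$ for some $b,b',\nu,\nu'$. Here $\nu+\nu'=\nabla_{14}+\nabla_{41}-\nabla_{11}-\nabla_{44}$, which tends to $4/3$ as $\zeta\to0$. Since $g$ is orthogonal to $y$ and $\mathbf 1$, we can fix $\zeta$ so that
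$$\theta:=g^TM^0g=g^T\nabla g=-(\nu+\nu')\zeta^2\in(-1,0).$$

Now let $\lambda\to0$, so that $M_1^*\to M^0$. With $M_2=\lambda^2X$, the terms of $\Phi$ that involve $M_2$ are
$$\lambda^4\Big[\big(\tfrac12+O(\lambda^2)\big)\|X\|_F^2-4\langle X,C^TM_1C\rangle\Big].$$
The limit of the bracket has the unconstrained minimizer
$$X^0=4C^TM^0C=4\begin{pmatrix}1+\theta&1-\theta\\1-\theta&1+\theta\end{pmatrix}.$$
Its entries are positive, so $\lambda^2X^0$ is feasible for small $\lambda$. Hence $\lambda^{-2}M_2^*\to X^0$, and $z^TX^0z=16\theta<0$. ∎

Fix such $\zeta$ and $\lambda$, with $5\lambda<1/2-\alpha$. For a large integer $d$, put
$$k=2^d,\qquad r=d^{13},\qquad m=4r+2,\qquad n=km.$$
Divide the vertices into $k$ *classes* of size $m$, indexed by $\{\pm1\}^d$, and identify $\mathbb R^n$ with $\mathbb R^k\otimes\mathbb R^m$. Each class consists of four *cells* of size $r$ and two further vertices, called *probes*. Let $U\in\mathbb R^{m\times6}$ have as its columns the unit indicator vectors of the cells and probes.

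Let $H$ be a symmetric orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$, such as the normalized Sylvester–Hadamard matrix. Put $\psi_0=\mathbf 1$. For $1\le l\le d$, let $\psi_l(i)$ be the $l$th coordinate of the class of $i$. Define
$$W=\sqrt n\,H\otimes UZU^T,\qquad\Gamma=d^{-2}\sum_{l=0}^{d-1}(\psi_l\psi_{l+1}^T+\psi_{l+1}\psi_l^T).$$
Let $\Lambda$ be $\frac12\mathbf 1\mathbf 1^T+\Gamma+W$ with its diagonal set to zero. The matrix $W$ carries the copies of the small problem. The matrix $\Gamma$ will keep almost all the mass of $D^*$ inside the classes.

The entries of $W$ between a probe and a cell have absolute value at most $5\lambda$. All other entries of $W$, and all entries of $\Gamma$, are $o(1)$. So $\Lambda$ is admissible for large $d$. Since $v_{ij}=\frac14-(\Gamma+W)_{ij}^2$ for $i\neq j$, computing the row norms of $W$ gives, uniformly,
$$s_i/n\to\bar s\ \text{ for probes},\qquad s_i/n\to\tfrac14\ \text{ for all other vertices}.\tag{11}$$
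The removal of the diagonal has little effect: for $D\in\mathcal D$,
$$\big\|[\Lambda,D]-[\Gamma+W,D]\big\|_F=O(\|D\|_F).\tag{12}$$

For an $n\times n$ matrix $X$ with diagonal blocks $X_{aa}\in\mathbb R^{m\times m}$, put
$$\mathcal T(X)=\frac1k\sum_aU^TX_{aa}U.$$
The map $X\mapsto I_k\otimes U\mathcal T(X)U^T$ is an orthogonal projection. In particular, $\|X\|_F^2\ge k\|\mathcal T(X)\|_F^2$.

**Lemma 11.** *Fix $\rho<1$. If $D\in\mathcal D$ satisfies $G(D)\le\min_{\mathcal D}G+o(nk)$, then $\mathcal T(D)\to M^*$ as $d\to\infty$.*

**Proof of Lemma 11:** *Step 1: an upper bound.* Start from $UM^*U^T$. Spread the missing mass of each probe row and column uniformly over the $4r$ cell vertices, and rescale the cell block to compensate. The result is a doubly stochastic matrix $R$ with $\|R-UM^*U^T\|_F=O(r^{-1/2})$.

The matrix $I_k\otimes R$ commutes with $\Gamma$, and $[W,I_k\otimes R]=\sqrt nH\otimes[UZU^T,R]$. Use (11) and (12), and drop the nonpositive last term of (9). This gives $G(I_k\otimes R)\le(\Phi(M^*)+o(1))nk$, and so
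$$G(D)\le(\Phi(M^*)+o(1))\,nk.\tag{13}$$
The operator norm of $W$ is $O(\sqrt n)$. Hence (10), (12) and (13) imply
$$\|D\|_F=O(\sqrt k),\qquad\|[\Gamma,D]\|_F=O(\sqrt{nk}).\tag{14}$$

*Step 2: $M=\mathcal T(D)$ is asymptotically feasible.* Let $V=n^{-1/2}(\psi_0,\dots,\psi_d)$, which has orthonormal columns, and let $\hat D=V^TDV$. Let $T$ be the adjacency matrix of the path $0,1,\dots,d$. Then $\Gamma=nd^{-2}VTV^T$, so (14) gives $\|[T,\hat D]\|_F=O(d^2/\sqrt m)$.

The standard basis vectors satisfy $e_l=p_l(T)e_0$, where $p_l(2t)$ is the Chebyshev polynomial of the second kind of degree $l$. On $[-2,2]$ we have $|p_l|\le l+1$, so Markov's polynomial inequality gives $|p_l'|\le d^3$. In an eigenbasis of $T$, this yields $\|[p_l(T),\hat D]\|_F\le d^3\|[T,\hat D]\|_F$. Since $\hat De_0=e_0$,
$$1-\hat D_{ll}=e_l^T[p_l(T),\hat D]e_0=O(d^5/\sqrt m).$$
The entries $D_{ij}$ with $\psi_l(i)\ne\psi_l(j)$ sum to $n(1-\hat D_{ll})/2$. So the total mass between different classes is $O(nd^6/\sqrt m)=o(n)$.

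Let $M_1,M_2$ be the diagonal blocks of $M$, of sizes four and two. Both are nonnegative, with row and column sums at most one. The probe rows and columns of $D$ carry mass at most $4k$, so the entries of $M_1$ sum to $4-o(1)$. The entries of $M$ outside these blocks lie in $[0,r^{-1/2}]$. Thus $M$ is bounded, and all its limit points are feasible.

*Step 3: the commutator term.* Conjugation by $H\otimes I_m$ preserves the sum of the diagonal blocks of a matrix. It follows that
$$\mathcal T\big((H\otimes I_m)[W,D]\big)=\sqrt n\,[Z,M].$$
Each entry of $\mathcal T(X)$ is bounded by $1/k$ times the nuclear norm of $X$. The matrix $[\Gamma,D]$ has rank at most $2d+2$. By (14), the entries of $\mathcal T((H\otimes I_m)[\Gamma,D])$ are therefore $O(\sqrt{nd/k})=o(\sqrt n)$. With (12), we obtain
$$\|[\Lambda,D]\|_F^2\ge nk\big(\|[Z,M]\|_F^2-o(1)\big).\tag{15}$$

*Step 4: the noise term.* Put $X=I_k\otimes UMU^T$ and $X'=D-X$. Both have Frobenius norm $O(\sqrt k)$, and $\sum_i|X_{ii}|=O(k)$. Since $\mathcal N$ is positive semidefinite,
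$$\mathcal N(D)\ge\mathcal N(X)+2\mathcal N(X,X'),$$
where $\mathcal N(\cdot,\cdot)$ is the associated bilinear form.

By the Cauchy–Schwarz inequality, the last term of (9) contributes $O(k\sqrt{nk})=o(nk)$ to the right side. In the first term of (9), we may replace each $s_i/n$ by its limit in (11), at cost $o(nk)$. After this replacement, entrywise multiplication by $s_i+s_j$ preserves the range of the projection, so the cross term vanishes. Hence
$$\mathcal N(D)\ge nk\big(\tfrac12\|M_1\|_F^2+2\bar s\|M_2\|_F^2-o(1)\big).\tag{16}$$

By (13), (15) and (16), every limit point of $M$ has $\Phi\le\Phi(M^*)$. It is feasible by Step 2, so it equals $M^*$. ∎

**Proof of Theorem 1, part c:** We have $k=\Theta(n/\log^{13}n)$, so $n^{7/4}=o(nk)$. By Lemmas 8 and 11, $\mathcal T(D^*)\to M^*$ almost surely. Let $i_a,j_a$ be the probes of class $a$. By Lemma 10,
$$\frac1k\sum_a\big(D^*_{i_ai_a}+D^*_{j_aj_a}-D^*_{i_aj_a}-D^*_{j_ai_a}\big)\longrightarrow z^TM_2^*z<0.$$
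Each summand is at least $-2$. So almost always at least $|z^TM_2^*z|\,k/4$ summands are negative.

The projection $P_c$ maximizes $\langle P,D^*\rangle$ over $\varPi$. It cannot fix both probes of a class with a negative summand, because exchanging them would increase this inner product. Thus $P_c$ moves $\Omega(k)$ vertices, with a constant that does not depend on $\rho$. ∎

## 7 Conclusions

To first order, the indefinite relaxation needs no more correlation than graph matching itself. This holds in the worst case over the model of [1], and for Erdős–Rényi graphs at every density bounded away from one. The convex optimum, by contrast, is far from every permutation matrix at any fixed $\rho<1$. For the graphs of Section 6 and any fixed $\rho\in(0,1)$, its projection is almost always wrong, although the indefinite relaxation is almost always exact.

These results concern global optima and give no efficient way to solve the indefinite relaxation. Theorem 1c also uses a specially constructed $\Lambda$. We leave open whether the projection fails at every fixed $\rho<1$ for Erdős–Rényi graphs.
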